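\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RB{\mathbb{R}}
\def\AC{\mathcal{A}}
\def\CC{\mathcal{C}}
\def\DC{\mathcal{D}}
\def\EC{\mathcal{E}}
\def\GC{\mathcal{G}}
\def\JC{\mathcal{J}}
\def\LC{\mathcal{L}}
\def\ep{\varepsilon}
\def\hk{\hat\kappa}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A half-derivative law for the cost of aggregate risk in stationary singular mean-field control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a continuum of one-dimensional diffusions with uniformly decreasing drift. Each is pushed upwards by a singular control, and their mean has to follow a stationary random demand. The criterion is stationary, the penalty for missing the demand has a kink, and the optimal threshold for constant demand is assumed to be nondegenerate. We determine the cost of demand fluctuations of small size $\eta$. For Gaussian demand it is $O(\eta^2)$ exactly when the demand has half a derivative in mean square, and the coefficient is a spectral integral. Under a moment condition, the cost is asymptotic to an explicit multiple of $\eta^2\log(1/\eta)$ for It\^o demand, and has order $\eta^{1/(1-H)}$ for demand of regularity $H<1/2$. For two systems whose control prices depend on the two means, we find the critical asymmetry of the prices above which rapidly oscillating thresholds beat constant ones.
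\end{abstract}

\section{Introduction}

An industry consists of many small plants. The capacity of a plant wears out at random. It can be raised, but not sold. The total capacity has to follow a demand. If the demand were constant, each plant would invest just enough to stay above a fixed threshold. How should the threshold move when the demand moves, and how much do the fluctuations cost?

For one plant, irreversible investment is a classical singular control problem, see Pindyck (1988) \cite{P}. Its aggregation over plants was studied by Bertola \& Caballero (1994) \cite{BC}. Hu, \O ksendal \& Sulem (2014) \cite{HOS} gave maximum principles for singular mean-field control, and in some cases reduced them to a Skorohod problem whose barrier depends on the mean field. These conditions are of first order, and in general they leave the barrier implicit. Dynamic programming and existence results came later \cite{DH,BWY}. Optimal thresholds were recently characterized in particular models by Cannerozzi (2026) \cite{C} and by Amato, Cannerozzi \& Ferrari (2026) \cite{ACF}; see \cite{CDF,DLG} for games. In these last four papers the mean field is deterministic. Expansions in a small common noise are available for regular controls \cite{ARY}. We know of no earlier exact result on the cost of a small aggregate risk in singular mean-field control.

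This paper gives the second order theory, for a stationary criterion. The state is a one-dimensional diffusion with smooth Lipschitz coefficients and uniformly decreasing drift. The mean field enters through a penalty with a kink, such as the one produced by the sales $\min(\text{demand},\text{capacity})$ of \cite{HOS}. The costs need not be convex, but the optimal constant threshold must be nondegenerate. The precise hypotheses are (A1)--(A3) in Section 3.

A small displacement $\theta$ of the threshold moves the mean by $\kappa*\theta$, where $\kappa(s)$ behaves like a multiple of $s^{-1/2}$ near zero. The threshold that follows a given demand is therefore a \emph{half-derivative} of that demand. Theorem \ref{main} gives conditions under which the optimal excess cost, over all singular controls, is asymptotically a fixed multiple of the mean square of this half-derivative. For demand $d+\eta\Gamma(t)$ and $\eta\to0$, Theorem \ref{three} then gives three regimes.
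\begin{itemize}
\item If $\Gamma$ is Gaussian with spectral measure $F$, the excess cost divided by $\eta^2$ tends to a constant times $\int|\hk|^{-2}dF$. The limit is finite if and only if $\int|\omega|F(d\omega)<\infty$.
\item If $\Gamma$ is an It\^o process with nonzero volatility, the excess cost is asymptotic to an explicit constant times $\eta^2\log(1/\eta)$. So the value has no second order expansion in $\eta$. The asymptotically optimal threshold is logarithmically correlated in time.
\item If $\Gamma$ has increments of order $t^H$, $H<1/2$, the excess cost has order $\eta^{1/(1-H)}$.
\end{itemize}
The last two statements require moments of some order $p>2$. All three remain true for a planner who knows the whole future of the demand. The same half-derivative gives a new second order optimality condition when the price of the control depends on the mean field (Theorem \ref{goh}).

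Several ingredients are known. Linearized responses to moving thresholds appear in economics \cite{ALS}, and the kernel $s^{-1/2}$ appears in the theory of market impact \cite{DBMB}. We also use occupation measures \cite{KS}, the dual diffusion of Siegmund \cite{S}, and the idea from the method of images \cite{D} of taking the zero set of a solution of the heat equation as a boundary. Linearization alone does not prove the results, because the control is monotone and the half-derivative of an It\^o process does not exist. The new parts are a lower bound for arbitrary controls and a matching construction, in which small subpopulations absorb the nonlinear errors.

The plan is the following. Section 2 describes two examples. Section 3 states the problem and studies $\kappa$. Section 4 proves the lower and upper bounds, and Section 5 derives the main theorems from them. Section 6 treats the examples.

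\section{Two motivating examples}

\subsection{Irreversible investment to meet a random demand}

Let the capacity of a typical plant satisfy
\begin{equation}\label{gbm}
dX(t)=-\beta X(t)dt+\sigma X(t)dB(t)+d\xi(t),\qquad 2\beta>\sigma^2>0,
\end{equation}
where $\xi$ is cumulative investment. Plants have independent noises, so the capacity $Y(t)$ of the industry is the conditional mean of $X(t)$ given the demand process $D$. Capacity is bought at the price $p_0\ge0$ and maintained at the cost rate $X^2/2$. The product is sold at the price $p_1$. In a stationary regime the mean rate of investment is $\beta E[X]$, so the planner minimizes
\begin{equation}\label{gbmcost}
E\big[p_0\beta X(0)+\tfrac12X(0)^2-p_1\min(D(0),Y(0))\big].
\end{equation}
Section 6.1 computes the loss caused by small fluctuations of $D$.

\subsection{Harvesting two populations with stock-dependent prices}

Two species live on many independent patches, with local sizes
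\begin{equation}\label{harv}
dN_i(t)=(\alpha_i-\beta_iN_i(t))dt+\sigma_iN_i(t)dB_i(t)-d\xi_i(t),\qquad \alpha_i,\beta_i,\sigma_i>0 .
\end{equation}
The price of each catch depends on both mean stocks. The manager might gain by harvesting the species in turn, each at the time when the other stock makes its price high. In deterministic control, Goh's condition \cite{G} says that steady harvesting of both species can be optimal only if the two cross derivatives of the prices are equal. Section 6.2 shows how the local noise changes this condition.

\section{Stationary singular mean-field control}

\subsection{Problem statement}

The \emph{environment} is a probability space with $\sigma$-field $\DC$, a measurable measure-preserving flow, and a filtration $(\DC_t)_{t\in\RB}$ that is shifted by the flow. An \emph{aggregate process} is a random variable on this space composed with the flow. For such a process we put $\|\theta\|_p=\|\theta(0)\|_{L^p}$, and we omit the time $0$ inside expectations. For an integrable kernel $K$ on $[0,\infty)$ let
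\[
(K*\theta)(t)=\int_0^\infty K(s)\theta(t-s)ds,\qquad (K\star\theta)(t)=\int_0^\infty K(s)\theta(t+s)ds,
\]
and similarly for measures. Then $E[q\,(K*\theta)]=E[\theta\,(K\star q)]$. The demand is $D=d+\Delta$, where $d$ is a constant and $\Delta$ is an adapted aggregate process with mean zero.

A typical member of the population has a two-sided Brownian motion $B$ and a uniform label in $[0,1]$, independent of each other and of $\DC$. The label allows the planner to split the population into groups. The state lies in an open interval $I=(x_-,x_+)$ and satisfies
\begin{equation}\label{state}
dX(t)=b(X(t))dt+\sigma(X(t))dB(t)+d\xi(t),\qquad Y(t)=E[X(t)\mid\DC],
\end{equation}
where $\xi$ is nondecreasing and right-continuous. The control is \emph{admissible} if $E[X^2+|f(X)|]<\infty$, and $X$ and the increments of $\xi$ are stationary jointly with the environment and adapted to the filtration generated by $\DC_t$, the label and the past increments of $B$. It is \emph{clairvoyant} if the same holds with $\DC$ in place of $\DC_t$. The \emph{cost functional} is
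\begin{equation}
J(\xi)=E[f(X)+g(Y-D)].
\end{equation}
A linear cost of control can be included in $f$, since the mean rate of $\xi$ is $-E[b(X)]$. Let $V(\Delta)$ and $V^{\rm cl}(\Delta)\le V(\Delta)$ be the infima of $J$ over the two classes. We study the \emph{cost of aggregate risk}
\[
\CC(\Delta)=V(\Delta)-V(0),\qquad \CC^{\rm cl}(\Delta)=V^{\rm cl}(\Delta)-V(0).
\]

Put $a=\sigma^2/2$ and $\LC=a\partial_x^2+b\partial_x$. Let $m>0$ solve $(am)'=bm$, and define
\[
M(c)=\int_c^{x_+}m(x)dx,\qquad \mu_c(dx)=\frac{m(x)1_{x>c}}{M(c)}dx,\qquad j(c)=\frac{a(c)m(c)}{M(c)} .
\]
For reflection at the constant threshold $c$, the stationary law is $\mu_c$ and the mean rate of control is $j(c)$. We assume the following.
\begin{itemize}
\item[(A1)] The functions $b,\sigma$ are smooth and Lipschitz on $I$, with $\sigma>0$ and $b'\le-\beta<0$. The uncontrolled diffusion does not leave $I$. Moreover $f\in C^2(I)$, and $\int_c^{x_+}(1+x^2+|f|)m\,dx<\infty$ for $c\in I$.
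\item[(A2)] There are $x_*\in I$, $\lambda\in\RB$ and $c_0>0$ such that $\mu_{x_*}$ has mean $d$ and
\[
\Psi(c):=\int(f(x)-\lambda x)(\mu_c-\mu_{x_*})(dx)\ \ge\ c_0(1+j(c))\big((c-x_*)^2\wedge1\big),\qquad c\in I .
\]
\item[(A3)] The function $g$ is Lipschitz, $g(0)=0$, and $\bar g(z):=g(z)+\lambda z\ge c_0|z|$.
\end{itemize}
Thus $\lambda$ is the shadow price of the mean, $x_*$ is the nondegenerate best threshold at this price, and the kink of $g$ makes it optimal to meet a constant demand exactly. The results involve two positive constants,
\begin{equation}\label{const}
k=\Psi''(x_*),\qquad \Lambda=\frac{a(x_*)}{j(x_*)^2}.
\end{equation}

Until Section 6 we translate the state so that $x_*=0$. We normalize $M(0)=1$ and write $j_0=j(0)=a(0)m(0)$. The number $r_0\in(0,1]$ is fixed and small enough. Constants $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on the control or on any small parameter.

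\subsection{The excess cost}

The levels at which a control acts are recorded by
\[
\av{H}=E\Big[\int_0^1H(t,X(t))d\xi^c(t)+\sum_{0<t\le1}\int_{X(t^-)}^{X(t)}H(t,x)dx\Big],\qquad \nu(A)=\av{1_A(x)},
\]
where $\xi^c$ is the continuous part of $\xi$. Let $\Phi(t,x)$ be an aggregate process for each $x$. Suppose that it is $C^1$, that it is piecewise $C^2$ in $x$, and that $|\Phi_x|\le C$ and $|\Phi|+|\Phi_t+\LC\Phi|\le C(1+|x|)$. It\^o's formula and stationarity give, for every clairvoyant control,
\begin{equation}\label{ito}
E[(\Phi_t+\LC\Phi)(0,X)]+\av{\Phi_x}=0 .
\end{equation}

\begin{lemma}\label{excess}
Consider a clairvoyant control.
\begin{itemize}
\item[(i)] The law of $X(0)$ is $\int\mu_c\,\varpi(dc)$, where $\varpi$ is a probability on $[x_-,x_+)$ that equals $\nu(dc)/j(c)$ on $I$. It can charge $x_-$ only if $M(x_-)<\infty$.
\item[(ii)] We have $V(0)=\mu_0(f)$ and
\[
\JC:=J(\xi)-V(0)=\ell(\xi)+E[\bar g(Y-D)],\qquad\text{where }\ \ell(\xi)=\int\Psi\,d\varpi .
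\]
\item[(iii)] If $\JC\le1$ and $r\le r_0$, then
\begin{gather*}
E|Y-D|+E[X^-]+\av{x^2\wedge1}\lesssim\JC,\qquad P(X\le0)+\av{|x|\wedge1}\lesssim\sqrt\JC,\\
\frac{k}{2j_0}\av{x^21_{|x|\le r}}\le(1+Cr)\JC .
\end{gather*}
\end{itemize}
\end{lemma}

\dproof Let $\mu$ be the law of $X(0)$. Taking $\Phi'\in C_c^\infty(I)$ in \eqref{ito} gives $(a\mu)'-b\mu=\nu$, that is, $(\mu/m)'=\nu/(am)$. So $\mu/m$ is a nonnegative nondecreasing function. Writing it as its limit at $x_-$ plus the integral of its derivative proves (i).

By (i), $E[f(X)]=\mu_0(f)+\ell(\xi)+\lambda E[Y-D]$. Both $\ell$ and $\bar g$ are nonnegative, and both terms vanish for reflection at $0$ when $\Delta=0$. This proves (ii).

For $c<0$ we have
\[
\beta\int_c^0|x|m\,dx\le\int_c^0(b-b(0))m\,dx\le j_0+|b(0)|M(c).
\]
Hence $\mu_c(x^-)$ is bounded. Looking also at $c$ near $0$, we get $\mu_c(x^-)\lesssim c^2\wedge1$ and $\mu_c(x\le0)\lesssim|c|\wedge1$. These bounds, and the bound $\Psi(c)\ge c_0(c^2\wedge1)$, pass to the limit $c=x_-$ if $\varpi$ charges it. Now (iii) follows from (A2), (A3), the Cauchy--Schwarz inequality and $\Psi(c)=kc^2/2+O(|c|^3)$.
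\fproof

For reflection at $0$ we have $\nu=j_0\delta_0$, so \eqref{ito} with $\Phi=x$ gives $\mu_0(b)=-j_0$.

\subsection{The response kernel}

We use the following form of the Schauder estimates \cite[Ch.~IV]{LSU}. Let $v$ solve a homogeneous linear equation that is uniformly parabolic, with smooth coefficients, on a fixed compact interval. If $|v|\le1$ on a cylinder $(t-r^2,t]\times(x-r,x+r)$ over that interval, with $r\le1$, then
\begin{equation}\label{sch}
|\partial_t^i\partial_x^nv(t,x)|\le C_{i,n}r^{-2i-n}.
\end{equation}
The same holds for the part of a cylinder to the right of $0$, if $v$ vanishes at $0$.

Let $\Xi$ be the diffusion with generator $\AC v=(av')'-bv'$, killed if it leaves $I$, and let $T_c$ be its hitting time of $c$. The symbols $P_x,E_x$ refer to $\Xi$ alone. Its scale density is $m$ and its speed density is $1/(am)$. Hence, for $x,z>c$, we have $P_x(T_c<\infty)=M(x)/M(c)$, the process tends to $x_+$ on $\{T_c=\infty\}$, and its Green function on $(c,x_+)$ is
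\begin{equation}\label{green}
\frac{(M(c)-M(x\wedge z))\,M(x\vee z)}{M(c)\,a(z)m(z)} .
\end{equation}
Let $p_s(x,z)$ be the transition density of $\Xi$ killed at $0$. The density of $T_0$ is $a(0)\partial_zp_s(x,0)$. See \cite[Ch.~4]{IM} for these facts.

For smooth Lipschitz $\varphi$ put
\[
G^\varphi_s(z)=\int_0^{x_+}\varphi'(x)p_s(x,z)dx,\qquad \kappa_\varphi(s)=j_0\,\partial_zG_s^\varphi(0).
\]
Then $\partial_sG^\varphi=\AC^*G^\varphi$, where $\AC^*v=(av'+bv)'$, with $G_0^\varphi=\varphi'$ and $G_s^\varphi(0)=0$. Differentiation under the integral is justified by \eqref{sch}, and gives
\begin{equation}\label{kap}
\kappa_\varphi(s)ds=m(0)\int_0^{x_+}\varphi'(x)P_x(T_0\in ds)\,dx,\qquad \int_0^\infty\kappa_\varphi\,ds=m(0)\big(\mu_0(\varphi)-\varphi(0)\big).
\end{equation}
For $\varphi(x)=x$ we write $G$ and $\kappa$. We call $\kappa$ the \emph{response kernel}, and put $\hk(\omega)=\int_0^\infty e^{-i\omega s}\kappa(s)ds$. Let $e_\delta(s)=\delta^{-1}e^{-s/\delta}$ for $s\ge0$.

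\begin{lemma}\label{kernel}
\begin{itemize}
\item[(i)] The functions $e^{\beta s}G_s(z)$ and $e^{\beta s}\kappa(s)$ are nonnegative and nonincreasing in $s$, and $\kappa(s)\lesssim s^{-1/2}$.
\item[(ii)] We have $|\hk(\omega)|^{-2}\asymp1+|\omega|$, and $\sqrt{i\omega}\,\hk(\omega)\to\Lambda^{-1/2}$ as $|\omega|\to\infty$.
\item[(iii)] For $0<\delta\le1$ there is a kernel $K_\delta$ on $[0,\infty)$ with $\kappa*K_\delta=e_\delta$ and $\|K_\delta\|_{L^1}\lesssim\delta^{-1/2}$.
\end{itemize}
\end{lemma}

\dproof By the Feynman--Kac formula, $G_s(z)$ is the expectation of $\exp\int_0^sb'$ along the diffusion with generator $a\partial^2+(a'+b)\partial$, started at $z$ and killed on leaving $(0,x_+)$. So $0\le G_s\le e^{-\beta s}$, and the semigroup property gives $G_{s+t}\le e^{-\beta t}G_s$. By \eqref{sch},
\begin{equation}\label{kd}
|\kappa^{(i)}(s)|\lesssim s^{-1/2-i}e^{-\beta s/2},\qquad i=0,1,2 .
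\end{equation}
This proves (i).

The same formula shows that $G_{r^2s}(rz)\to{\rm erf}\big(z/\sqrt{4a(0)s}\big)$ as $r\to0$. The derivatives converge by \eqref{sch}. Hence $\kappa(s)\sim(\pi\Lambda s)^{-1/2}$ as $s\to0$. By monotonicity, the range $s>N/|\omega|$ contributes $O((N|\omega|)^{-1/2})$ to $\hk(\omega)$. Dominated convergence on the remaining range, followed by $N\to\infty$, gives the limit in (ii).

By (i), $e^{\beta s}\kappa(s)=\tau((s,\infty])$ for a measure $\tau$ on $(0,\infty]$. So for ${\rm Re}\,z\ge0$ the Laplace transform $\tilde\kappa$ satisfies
\begin{equation}\label{zero}
{\rm Re}\,\big((z+\beta)\tilde\kappa(z)\big)=\int{\rm Re}\,(1-e^{-(z+\beta)s})\,\tau(ds)\ge\beta\tilde\kappa(0)>0 .
\end{equation}
Thus $\hk$ has no zeros, which completes (ii).

Split the Fourier integral of $s\kappa(s)$ at $1/|\omega|$ and integrate the second part by parts twice. With \eqref{kd} this gives $|\hk'(\omega)|\lesssim(1+|\omega|)^{-3/2}$. Hence $\hat K_\delta(\omega):=1/(\hk(\omega)(1+i\delta\omega))$ satisfies
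\[
|\hat K_\delta|+(1+|\omega|)|\hat K_\delta'|\lesssim\frac{(1+|\omega|)^{1/2}}{1+\delta|\omega|}.
\]
Apply the inequality $\|K\|_{L^1}^2\lesssim\|\hat K\|_{L^2}\|\hat K'\|_{L^2}$ to the pieces of a smooth dyadic decomposition of $\hat K_\delta$. We get
\[
\|K_\delta\|_{L^1}\lesssim\sum_{n\ge0}\frac{2^{n/2}}{1+\delta2^n}\lesssim\delta^{-1/2}.
\]
By \eqref{zero}, $1/(\tilde\kappa(z)(1+\delta z))$ is bounded and analytic in the right half-plane. So $K_\delta$ vanishes on $(-\infty,0)$.
\fproof

Let $\rho_r(ds)=P_0(T_{-r}\in ds)$, a subprobability on $[0,\infty)$. It will be important that the next bound has no logarithmic factor.

\begin{lemma}\label{shift}
For $0<r\le r_0$ we have $\|\kappa*\rho_r-\kappa\|_{L^1}\lesssim r$.
\end{lemma}

\dproof Let $\theta$ be a continuous function with $|\theta|\le1$. For $x>-r$ put
\begin{equation}\label{w}
w^r(t,x)=E_x[\theta(t-T_{-r});\,T_{-r}<\infty],
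\end{equation}
and define $w^0$ in the same way. These functions solve $w_t=\AC w$ and are bounded by $M(x)$. By \eqref{kap} and the strong Markov property,
\[
m(0)\int_0^{x_+}w^0dx=\kappa*\theta,\qquad m(0)\int_0^{x_+}w^rdx=\kappa*\rho_r*\theta .
\]

Fix $\chi\in C_c^\infty(I)$ equal to $1$ near $0$. Let $\psi$ be the flow of the vector field $\sigma\chi$, at the time for which $\psi(-r)=0$. Then $\|\psi-{\rm id}\|_{C^2}\lesssim r$, and $a\psi'^2=a\circ\psi$ on a fixed neighbourhood of $0$. The function $\tilde w(t,x)=w^0(t,\psi(x))$ has the same boundary values as $w^r$, and
\[
(\partial_t-\AC)\tilde w=(a\circ\psi-a\psi'^2)w^0_{xx}+\big((a'-b)\circ\psi-(a'-b)\psi'-a\psi''\big)w^0_x .
\]
This vanishes outside the support of $\chi$. Since the first term vanishes near $0$, \eqref{sch} bounds it by $Cr/(x+r)$. For $c=-r$ and $z$ in the support of $\chi$, the Green function \eqref{green} is at most $C(z+r)M(x)$. Hence $|\tilde w-w^r|\lesssim rM(x)$, and $M$ is integrable on $(0,x_+)$. Finally, a change of variables gives $\int_0^{x_+}(\tilde w-w^0)dx=O(r)$. So $|\kappa*\rho_r*\theta-\kappa*\theta|\lesssim r$ for all such $\theta$.
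\fproof

\section{Bounds on the value}

\subsection{A lower bound for arbitrary controls}

We perturb the shadow price by a process $q$, which may depend on the future of the environment.

\begin{proposition}\label{lower}
Let $q$ be a bounded aggregate process with a bounded continuous derivative, and put $Z=\kappa\star q$. Let $0<r\le r_0$ and $\hat x=x1_{|x|\le r}$, and suppose that
\[
\zeta:=r+\|q\|_\infty+\|Z\|_\infty/r+r\|Z'\|_\infty\le1 .
\]
Then every clairvoyant control with $\JC\le1$ satisfies
\[
(1+C\zeta)\JC\ge kE[q\Delta]-\frac k2E[Z^2]+\frac k{2j_0}\av{(\hat x-Z)^2}-C\big|E[(Z^2)'\Delta]\big|-C\|Z\|_\infty^2\sqrt\JC .
\]
\end{proposition}

\dproof \emph{Step 1.} For smooth Lipschitz $\varphi$ and $x\ge0$ put $v^\varphi(t,x)=\int_0^\infty G^\varphi_s(x)q(t+s)ds$. Then
\[
v^\varphi_t+\AC^*v^\varphi=-\varphi'q,\qquad j_0v_x^\varphi(t,0)=(\kappa_\varphi\star q)(t),\qquad |v^\varphi|\lesssim\|q\|_\infty(x\wedge1).
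\]
The bound follows from $|G^\varphi|\lesssim G\le e^{-\beta s}$ and \eqref{green}. Let $\Phi(t,x)=\int_0^{x^+}v^\varphi(t,z)dz$. Since $(\LC\Phi)_x=\AC^*v^\varphi$ for $x>0$,
\[
\Phi_t+\LC\Phi=-q\,(\varphi(x^+)-\varphi(0))+\frac{\kappa_\varphi\star q}{m(0)}1_{x>0}.
\]
By \eqref{ito} and the second formula in \eqref{kap},
\begin{equation}\label{star}
E\big[q\,(\varphi(X^+)-\mu_0(\varphi))\big]=\av{v^\varphi1_{x>0}}-\frac1{m(0)}E\big[(\kappa_\varphi\star q)1_{X\le0}\big].
\end{equation}
This step does not use the smallness of $q$. In the rest of the proof, errors are estimated by Lemma \ref{excess}(iii).

\emph{Step 2.} Take $\varphi(x)=x$ and write $v=v^\varphi$. The left side of \eqref{star} is $E[q\Delta]+O(\zeta\JC)$. As $G_s(x)$ decreases from $1$ to $0$ in $s$, integration by parts gives $|v_t|\le2\|q\|_\infty$. So $|\AC^*v|\le3\|q\|_\infty$, and therefore $|v_{xx}|\lesssim\|q\|_\infty$ on $[0,r_0]$. Since $|Z|x\le\zeta x^2$ for $x>r$, we obtain
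\[
|v-Z\hat x/j_0|\lesssim\zeta(x^2\wedge1),\qquad x>0 .
\]

For the last term of \eqref{star}, apply \eqref{ito} to $Z(t)\chi(x)$, where $\chi(0)=0$ and $\chi'(x)=\max(x,-r)1_{x<0}$. We have $|\chi|\le rx^-$ and $|\LC\chi-a(0)1_{x\le0}|\lesssim x^-/r$ almost everywhere. Hence
\[
-a(0)E[Z1_{X\le0}]=\av{Z\chi'}+O(\zeta\JC)=\av{Z\hat x1_{x<0}}+O(\zeta\JC).
\]
Thus \eqref{star} becomes
\begin{equation}\label{lin}
\av{Z\hat x}/j_0=E[q\Delta]+O(\zeta\JC).
\end{equation}

\emph{Step 3.} Apply \eqref{ito} to $Z(t)^2(x-d)$. This gives
\[
\av{Z^2}=-E[Z^2b(X)]-E[(Z^2)'(Y-d)].
\]
Next use \eqref{star} with $\varphi=b$ and with $Z^2$ in place of $q$. Since $\mu_0(b)=-j_0$, we get $|E[Z^2(b(X)+j_0)]|\lesssim\|Z\|_\infty^2\sqrt\JC$. Also $|(Z^2)'|\le2\zeta^2$. Hence
\begin{equation}\label{quad}
\av{Z^2}=j_0E[Z^2]-E[(Z^2)'\Delta]+O\big(\zeta\JC+\|Z\|_\infty^2\sqrt\JC\big).
\end{equation}
Insert \eqref{lin} and \eqref{quad} in $\av{\hat x^2}=\av{(\hat x-Z)^2}+2\av{Z\hat x}-\av{Z^2}$, and use the last bound of Lemma \ref{excess}(iii).
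\fproof

\subsection{An upper bound from threshold rules}

The law of a diffusion reflected at a given moving threshold is rarely explicit. We therefore choose the law first and read off the threshold.

\begin{proposition}\label{rule}
There is $c_1>0$ with the following property. Let $0<r\le r_0$, and let $\theta$ be an adapted aggregate process with $\|\theta\|_\infty\le c_1r$. Put $\zeta=r+\|\theta\|_\infty/r$. Then there is an admissible control $\xi$ that reflects $X$ at an adapted threshold $S=(1+O(\zeta))\,\rho_r*\theta$ and satisfies
\[
\ell(\xi)\le\frac k2(1+C\zeta)\|\theta\|_2^2,\qquad Y=d+\kappa*\rho_r*\theta+N .
\]
Here $N$ is adapted, $\|N\|_1\lesssim\|\theta\|_2^2$, and $\|N\|_\infty+r^2\|N'\|_\infty\lesssim\|\theta\|_\infty^2$.
\end{proposition}

\dproof Define $w=w^r$ by \eqref{w}, for each realization of the environment, and put
\[
U(t,x)=1-M(x)-m(0)w(t,x),\qquad x>-r .
\]
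Then $U$ is smooth, $U_t=\AC U$ and $U(\cdot,0)=-m(0)\rho_r*\theta$. By \eqref{sch}, on $|x|\le r/2$,
\[
U_x=m(0)(1+O(\zeta)),\qquad |U_t|\lesssim\|\theta\|_\infty/r^2 .
\]
If $c_1$ and $r_0$ are small, $U(t,\cdot)$ has exactly one zero $S(t)$ in this interval. It is smooth in $t$ and adapted, and it has the stated form.

Start the diffusion on the threshold at time $-n$ and reflect it upwards at $S$. By comparison, these processes increase with $n$ and lie below the stationary process reflected at $r$. Their limit $X$ is a stationary adapted solution of the reflected equation, with $E[X^2]<\infty$. By the proof of Lemma \ref{excess}(i), its law is a mixture of the $\mu_c$ with $|c|\le r$. So the control is admissible.

Let $Q(t,x)=P(X(t)\le x\mid\DC)$. A nondegenerate diffusion reflected at a smooth curve has no atoms, so $Q$ is continuous and vanishes at $x=S(t)$. By It\^o's formula, the distribution $\AC Q-Q_t$ is the conditional mean of the measure $\delta_{X(t)}(dx)d\xi(t)$. In particular $Q_t=\AC Q$ for $x>S(t)$. In this region $|Q-U|\lesssim M(x)$, by the comparison with reflection at $r$. Thus $(Q-U)(t-s,\Xi(s))$, stopped on the threshold, is a bounded martingale with limit zero. We conclude that
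\[
Q=U1_{x>S(t)} .
\]

It follows that $\AC Q-Q_t=aU_x\delta_{S(t)}$, and so
\begin{equation}\label{exactloss}
\ell(\xi)=E\big[\Psi(S)\,a(S)U_x(0,S)/j(S)\big]\le\frac k2(1+C\zeta)\|\rho_r*\theta\|_2^2 .
\end{equation}
Here $\|\rho_r*\theta\|_2\le\|\theta\|_2$. For smooth Lipschitz $\varphi$, integration by parts and \eqref{kap} give
\begin{equation}\label{exactmean}
E[\varphi(X(t))\mid\DC]=\mu_0(\varphi)+(\kappa_\varphi*\rho_r*\theta)(t)+\int_0^{S(t)}\varphi'(x)U(t,x)dx .
\end{equation}
So $N=\int_0^SU\,dx$. The bounds follow from $|N|\lesssim S^2$ and $N'=\int_0^SU_t\,dx$.
\fproof

For any integrable adapted aggregate process $\Delta$, centred or not, put
\[
\GC(\Delta)=\inf\big\{\ell(\xi)+{\rm Lip}(\bar g)\,E|Y-d-\Delta|:\ \xi\text{ admissible}\big\}.
\]
Then $\CC(\Delta)\le\GC(\Delta)$ for centred $\Delta$, and $\GC$ is Lipschitz for the norm $\|\cdot\|_1$. If the label is used to assign different controls to different groups, then $\ell$ and $Y$ are the weighted averages over the groups. Hence \emph{$\GC$ is convex}, whether or not $f$ and $g$ are.

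\begin{proposition}\label{crude}
For $p>2$ and every adapted aggregate process $\theta$ in $L^p$, we have $\GC(\kappa*\theta)\le C_p\|\theta\|_p^2$.
\end{proposition}

\dproof We first show that
\begin{equation}\label{restr}
\GC(\kappa*\theta)\lesssim\|\theta\|_\infty\|\theta\|_1 .
\end{equation}
If $r:=\|\theta\|_\infty/c_1\le r_0$, this follows from Proposition \ref{rule} and Lemma \ref{shift}. Otherwise reflection at $0$ gives $\GC(\kappa*\theta)\lesssim\|\theta\|_1\lesssim\|\theta\|_\infty\|\theta\|_1$.

Let $s=\|\theta\|_p$. Write $\theta=\sum_{i\ge0}\theta_i$, where $\theta_0=\theta1_{|\theta|\le s}$ and $\theta_i=\theta1_{2^{i-1}s<|\theta|\le2^is}$ for $i\ge1$. By Markov's inequality, $\|\theta_i\|_\infty\|\theta_i\|_1\le C_p2^{-(p-2)i}s^2$. Choose weights $\alpha_i$ proportional to $2^{-(p-2)i/2}$, with sum $1$. Convexity, continuity and \eqref{restr} give
\[
\GC(\kappa*\theta)\le\sum_i\alpha_i\,\GC(\kappa*\theta_i/\alpha_i)\le C_ps^2\sum_i2^{-(p-2)i}/\alpha_i ,
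\]
and the last series converges.
\fproof

\section{The half-derivative law}

\subsection{The general result}

By Lemma \ref{kernel}(ii), solving $\kappa*\theta=\Delta$ amounts to taking half a derivative of $\Delta$. The theorem only requires an approximate solution. It must vary little over the time that a diffusion needs to travel the distance $\|\theta\|_2$.

\begin{theorem}[Half-derivative law]\label{main}
Assume (A1)--(A3) and let $p>2$. Let $\Delta_n$ and $\theta_n$ be adapted aggregate processes with $E[\Delta_n]=0$ and $0<\ep_n:=\|\theta_n\|_2\to0$. Suppose that
\begin{equation}\label{hyp}
\|\Delta_n-\kappa*\theta_n\|_1=o(\ep_n^2),\quad \|\theta_n\|_p=O(\ep_n),\quad \sup_{0\le t\le\ep_n^2}\|\theta_n(t)-\theta_n(0)\|_2=o(\ep_n).
\end{equation}
Then the following hold.
\begin{itemize}
\item[(i)] Both $\CC(\Delta_n)$ and $\CC^{\rm cl}(\Delta_n)$ equal $(k/2+o(1))\,\ep_n^2$.
\item[(ii)] This excess cost is attained by admissible controls that reflect a fraction $1-o(1)$ of the population at a common threshold $x_*+S_n$, with $\|S_n-\theta_n\|_2=o(\ep_n)$.
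\item[(iii)] There are aggregate processes $Z_n$ with $\|Z_n-\theta_n\|_2=o(\ep_n)$ such that every sequence of clairvoyant controls with this excess cost satisfies $\av{(x-x_*-Z_n)^2\wedge\ep_n^2}=o(\ep_n^2)$.
\end{itemize}
\end{theorem}

\dproof We drop the index $n$ and fix $p'\in(2,p)$. By \eqref{hyp} and the triangle inequality, we can let $R\to\infty$ so slowly that
\[
r:=R^3\ep\to0,\qquad \sup_{|t|\le Rr^2}\|\theta(t)-\theta(0)\|_2=o(\ep).
\]
Let $\bar\theta=(-R\ep)\vee\theta\wedge R\ep$. Then $\|\theta-\bar\theta\|_2=O(R^{1-p/2}\ep)$. So, for subprobabilities $\rho$ on $\RB$ with $\rho([-Rr^2,Rr^2])\to1$, we have $\|\theta-\rho*\bar\theta\|_2=o(\ep)$. Interpolation with the bound in $L^p$ gives
\begin{equation}\label{slow}
\|\theta-\rho*\bar\theta\|_{p'}=o(\ep).
\end{equation}
By diffusive scaling, this applies to $\rho=\rho_r$.

\emph{Upper bound.} Let $0<\alpha\le1/2$ and apply Proposition \ref{rule} to $\bar\theta/(1-\alpha)$. Here $\zeta\le r+2R^{-2}\to0$. Let $\xi,S,Y,N$ be the resulting processes. By Lemma \ref{kernel}(iii),
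\[
N=\kappa*N^\sharp,\qquad N^\sharp:=K_{r^2}*(N+r^2N'),\qquad \|N^\sharp\|_\infty\lesssim R^2\ep^2/r=\ep/R .
\]
Therefore
\[
\kappa*\theta=(1-\alpha)(Y-d)+\alpha\,\kappa*(\theta^\sharp/\alpha),\qquad \theta^\sharp:=\theta-\rho_r*\bar\theta-(1-\alpha)N^\sharp .
\]
The process $\theta^\sharp$ is adapted, and $\|\theta^\sharp\|_{p'}=o(\ep)$ uniformly in $\alpha$. So we can let $\alpha\to0$ in such a way that $\|\theta^\sharp\|_{p'}\le\alpha\ep$. Assign $\xi$ to a fraction $1-\alpha$ of the population. To the rest assign a control given by Proposition \ref{crude} for $\theta^\sharp/\alpha$. The excess cost for the demand $d+\Delta$ is at most
\[
\frac{k(1+C\zeta)}{2(1-\alpha)}\ep^2+C\alpha\ep^2+C\|\Delta-\kappa*\theta\|_1=\Big(\frac k2+o(1)\Big)\ep^2 .
\]
Moreover $\|S-\theta\|_2=o(\ep)$, by \eqref{slow}.

\emph{Lower bound.} Let $\tilde\theta$ be the convolution of $\bar\theta$ with a smooth probability density supported in $[-r^2,r^2]$. Apply Proposition \ref{lower} with $q=K_{r^2}\star\tilde\theta$, so that $Z=e_{r^2}\star\tilde\theta$. We have
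\[
\|q\|_\infty\lesssim R\ep/r=R^{-2},\qquad \|Z\|_\infty\le R\ep,\qquad \|Z'\|_\infty\le2R\ep/r^2 .
\]
Hence $\zeta\to0$. By \eqref{slow}, $\|Z-\theta\|_2=o(\ep)$. Thus $E[Z^2]\sim\ep^2$ and $E[q\Delta]=E[Z\theta]+o(\ep^2)\sim\ep^2$.

To bound $\kappa\star(Z^2)'$, split the integral at $s=r^2$ and integrate by parts on $s>r^2$. By Lemma \ref{kernel}(i),
\[
\|\kappa\star(Z^2)'\|_\infty\lesssim r\|(Z^2)'\|_\infty+\|Z\|_\infty^2/r\lesssim\ep/R .
\]
So $E[(Z^2)'\Delta]=E[\theta\,(\kappa\star(Z^2)')]+o(\ep^2)=o(\ep^2)$. It suffices to consider controls with $\JC\le k\ep^2$. For these, $\|Z\|_\infty^2\sqrt\JC\lesssim R^2\ep^3=o(\ep^2)$. Proposition \ref{lower} now gives, uniformly over such controls,
\[
\JC\ge\frac k2\ep^2+\frac k{2j_0}\av{(\hat x-Z)^2}-o(\ep^2).
\]
This proves (i) and (ii). It also proves (iii), because $\nu(|x|>r)\lesssim\JC/r^2\to0$.
\fproof

\subsection{The three regimes}

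Let $\Gamma$ be a centred adapted aggregate process in $L^2$, with $E[\Gamma(t)\Gamma(0)]=\int e^{i\omega t}F(d\omega)$. Define its \emph{energy} by
\[
\EC(\Gamma)=\int_\RB\frac{F(d\omega)}{|\hk(\omega)|^2}\ \in[0,\infty].
\]
By Lemma \ref{kernel}(ii), it is finite if and only if $\int|\omega|F(d\omega)<\infty$.

\begin{theorem}[Cost of a small aggregate risk]\label{three}
Assume (A1)--(A3), let $p>2$, and let $\eta\downarrow0$. The following statements hold for $\CC$ and also for $\CC^{\rm cl}$.
\begin{itemize}
\item[(i)] Always $\liminf\eta^{-2}\CC(\eta\Gamma)\ge\frac k2\EC(\Gamma)$. Suppose that $\Gamma$ is Gaussian, or that $\|\Gamma\|_p<\infty$ and $\|\Gamma(t)-\Gamma(0)\|_p\le C|t|^H$ for some $H>1/2$. Then
\[
\lim\eta^{-2}\CC(\eta\Gamma)=\frac k2\,\EC(\Gamma).
\]
\item[(ii)] Suppose that $d\Gamma=A\,dt+\varsigma\,dW$, where $W$ is a $(\DC_t)$-Brownian motion, $\Gamma,A,\varsigma$ are adapted aggregate processes in $L^p$, and $E[\varsigma^2]>0$. Then
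\[
\CC(\eta\Gamma)\sim\frac{k\Lambda}{\pi}\,E[\varsigma^2]\ \eta^2\log\frac1\eta .
\]
\item[(iii)] Let $0<H<1/2$. Suppose that $\|\Gamma\|_p<\infty$, and that $\|\Gamma(t)-\Gamma(0)\|_1\asymp\|\Gamma(t)-\Gamma(0)\|_p\asymp t^H$ for $0<t\le1$. Then
\[
\CC(\eta\Gamma)\asymp\eta^{1/(1-H)} .
\]
\end{itemize}
\end{theorem}

\dproof (i) Fix a bounded aggregate process $q$ with a bounded continuous derivative. Apply Proposition \ref{lower} to $\eta q$, with $r=\sqrt\eta$, along any sequence of controls with $\JC=O(\eta^2)$. Then $\zeta\to0$, and the last two terms are $O(\eta^3)$. Hence
\[
\liminf\eta^{-2}\CC^{\rm cl}(\eta\Gamma)\ge kE[q\Gamma]-\frac k2\|\kappa\star q\|_2^2 .
\]
Such $q$ are dense in $L^2$, so the inequality holds for every aggregate process $q$ in $L^2$. Let $q$ be the image of $\Gamma$ under the spectral multiplier $|\hk|^{-2}1_{|\omega|\le N}$. The right side becomes $\frac k2\int_{|\omega|\le N}|\hk|^{-2}dF$. Letting $N\to\infty$ proves the first claim.

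For the second claim we may assume $0<\EC(\Gamma)<\infty$. Then $K_\delta*\Gamma$ converges in $L^2$, as $\delta\to0$, to an adapted $\theta$ with $\kappa*\theta=\Gamma$ and $\|\theta\|_2^2=\EC(\Gamma)$. An aggregate process in $L^2$ is continuous in mean square. So Theorem \ref{main} applies to $\eta\theta$ as soon as $\theta\in L^p$. This is clear if $\Gamma$ is Gaussian. In the other case, the identity $K_\delta-K_{2\delta}=\frac12(K_\delta-K_\delta*e_{2\delta})$ gives
\begin{equation}\label{tele}
\|(K_\delta-K_{2\delta})*\Gamma\|_p\lesssim\delta^{-1/2}\|\Gamma-e_{2\delta}*\Gamma\|_p\lesssim\delta^{H-1/2},
\end{equation}
which is summable over dyadic $\delta\le1/2$.

(ii) Take $\delta=\eta^2$ and $\theta=\eta K_\delta*\Gamma$. Then
\[
\|\eta\Gamma-\kappa*\theta\|_1=\eta\|\Gamma-e_\delta*\Gamma\|_1=O(\eta^2).
\]
By stationarity, $\Gamma(t)=(e_1*(\Gamma+A))(t)+\int_{-\infty}^te_1(t-s)\varsigma(s)dW(s)$. So, with $L=K_\delta*e_1=K_1*e_\delta$,
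\begin{equation}\label{theta}
\theta(t)=\eta\,(L*(\Gamma+A))(t)+\eta\int_{-\infty}^tL(t-s)\varsigma(s)dW(s).
\end{equation}
As $\|L\|_{L^1}\le\|K_1\|_{L^1}$, the first term is $O(\eta)$ in $L^p$. By Lemma \ref{kernel}(ii),
\begin{equation}\label{Lhat}
(1+\delta^2\omega^2)|\hat L(\omega)|^2=\frac1{|\hk(\omega)|^2(1+\omega^2)}\sim\frac\Lambda{|\omega|}\qquad(|\omega|\to\infty).
\end{equation}
Plancherel's formula therefore gives
\[
\|L\|_{L^2}^2\sim\frac\Lambda\pi\log\frac1\delta,\qquad \|L(\cdot+t)-L\|_{L^2(\RB)}^2\lesssim\log(2+t/\delta).
\]
By the It\^o isometry,
\[
\ep^2=\|\theta\|_2^2\sim\frac{2\Lambda}\pi E[\varsigma^2]\,\eta^2\log\frac1\eta,
\]
and $\|\theta(t)-\theta(0)\|_2^2=O(\eta^2\log\log(1/\eta))$ for $0\le t\le\ep^2$. The Burkholder and Minkowski inequalities give $\|\theta\|_p=O(\ep)$. Thus \eqref{hyp} holds, and Theorem \ref{main} gives the result.

(iii) Summing \eqref{tele} now gives $\|K_\delta*\Gamma\|_p\lesssim\delta^{H-1/2}$. By Proposition \ref{crude},
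\[
\CC(\eta\Gamma)\lesssim\eta^2\|K_\delta*\Gamma\|_p^2+\eta\|\Gamma-e_\delta*\Gamma\|_1\lesssim\eta^2\delta^{2H-1}+\eta\delta^H .
\]
The choice $\delta=\eta^{1/(1-H)}$ gives the upper bound.

Conversely, if $\JC\le1$, then $E|X|\le C$ by Lemma \ref{excess}(iii). Since $\xi$ is nondecreasing, $E(Y(t)-Y(0))^-\le tE|b(X)|\le Ct$. Hence, for $t\le1$ and some $c>0$,
\[
2E|Y-D|\ge\eta E(\Gamma(t)-\Gamma(0))^--Ct\ge c\eta t^H-Ct .
\]
Take for $t$ a small multiple of $\eta^{1/(1-H)}$, and use $\JC\ge c_0E|Y-D|$.
\fproof

\begin{remark}\rm
In case (ii), Theorem \ref{main} identifies \eqref{theta} as the asymptotically optimal displacement of the threshold. It is larger than the fluctuation of the demand by a factor of order $\sqrt{\log(1/\eta)}$. For $t=\eta^{2s}$ with $0<s<1$, \eqref{Lhat} gives $\|L(\cdot+t)-L\|^2_{L^2}\sim\frac{2\Lambda}{\pi}\log(t/\delta)$. So the correlation of $\theta(0)$ and $\theta(\eta^{2s})$ tends to $s$. In this sense the threshold is logarithmically correlated.
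\end{remark}

\section{Applications}

\subsection{Return to the investment problem}

In \eqref{gbm}--\eqref{gbmcost} we have $I=(0,\infty)$ and $f(x)=p_0\beta x+x^2/2$. After dropping the constant $-p_1d$, the penalty is $g(z)=p_1z^-$. Put $n=1+2\beta/\sigma^2>2$.

\begin{theorem}
Suppose that $d>0$ and that the sales price exceeds the marginal cost, that is,
\[
p_1>\lambda:=p_0\beta+\frac{(n-1)^2}{n(n-2)}\,d .
\]
For the demand $d+\eta\Gamma$, with $\Gamma$ an It\^o process as in Theorem \ref{three}(ii),
\[
\CC(\eta\Gamma)\sim\frac{2\sigma^2E[\varsigma^2]}{\pi(4\beta^2-\sigma^4)}\ \eta^2\log\frac1\eta .
\]
For centred adapted Gaussian $\Gamma$ with spectral measure $F$,
\[
\lim_{\eta\downarrow0}\frac{\CC(\eta\Gamma)}{\eta^2}=\frac1{2n(n-2)}\int_\RB\Big|\frac n2-1+\sqrt{\frac{n^2}4+\frac{2i\omega}{\sigma^2}}\Big|^2F(d\omega).
\]
\end{theorem}

\dproof Here $\mu_c$ is the Pareto law with tail $(c/x)^n$, and $j(c)=\sigma^2nc/2$. Hence $x_*=(n-1)d/n$ and $\Psi(c)=k(c-x_*)^2/2$, with $k=n/(n-2)$. So (A1) and (A2) hold, and (A3) holds because $0<\lambda<p_1$. Also $\Lambda=2/(\sigma^2n^2)$, which gives $k\Lambda=2\sigma^2/(4\beta^2-\sigma^4)$.

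Solving $\AC v=i\omega v$ gives
\[
E_x[e^{-i\omega T_{x_*}};T_{x_*}<\infty]=(x_*/x)^{z},\qquad z=\frac n2+\sqrt{\frac{n^2}4+\frac{2i\omega}{\sigma^2}} .
\]
By \eqref{kap}, $\hk(\omega)=n/(z-1)$. Now apply Theorem \ref{three}.
\fproof

\subsection{Return to the harvesting problem}

Consider two independent systems \eqref{state} that satisfy (A1). The populations \eqref{harv} are of this form, with $X_i=-N_i$. There is no demand, and we do not assume (A2) or (A3). With $Y=(Y_1,Y_2)$ and $g,h_1,h_2\in C^2(\RB^2)$, the cost is
\[
J=E\Big[f_1(X_1)+f_2(X_2)+g(Y)+\sum_{i=1}^2\int_0^1h_i(Y(t))d\xi_i(t)\Big].
\]
In the harvesting problem, $-h_i$ is the price of species $i$. We compare rules that reflect at smooth periodic thresholds. They fit our setting when the environment is a uniform phase, and $J$ is then the average cost over a period.

Fix constant thresholds $x_1,x_2$, with means $d=(d_1,d_2)$, control rates $\bar\jmath_i=j_i(x_i)$ and cost $J_0$. Put $\tilde g=g+\bar\jmath_1h_1+\bar\jmath_2h_2$ and
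\[
\Psi_i(c)=\int\big(f_i(x)+\partial_i\tilde g(d)\,x\big)(\mu^i_c-\mu^i_{x_i})(dx)+h_i(d)\big(j_i(c)-\bar\jmath_i\big).
\]
The first order conditions for the constant thresholds are $\Psi_i'(x_i)=0$. Define $k_i$ and $\Lambda_i$ as in \eqref{const}.

\begin{theorem}[A Goh condition for mean-field singular control]\label{goh}
Suppose that $\Psi_i'(x_i)=0$ and $k_i>0$ for $i=1,2$. Put
\[
\gamma=\partial_2h_1(d)-\partial_1h_2(d),\qquad \gamma_c=\sqrt{k_1\Lambda_1k_2\Lambda_2}.
\]
\begin{itemize}
\item[(i)] If $|\gamma|>\gamma_c$, then for every large $\omega$ there are thresholds of period $2\pi/\omega$, arbitrarily close to $(x_1,x_2)$, with $J<J_0$.
\item[(ii)] If $|\gamma|<\gamma_c$, then for every large $\omega$ the second variation \eqref{second} of $J$ at frequency $\omega$ is positive definite.
\end{itemize}
\end{theorem}

\dproof Translate both thresholds to $0$. The construction in Proposition \ref{rule}, Lemma \ref{excess}(i) and Lemma \ref{kernel} use only (A1). Fix $r=r_0$ and $\omega>0$. We have $\hat\rho_r(\omega)\ne0$. Otherwise the solution $E_x[e^{-i\omega T_{-r}};T_{-r}<\infty]$ of $\AC v=i\omega v$ would vanish for $x\ge0$, hence everywhere, although it tends to $1$ at $-r$.

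So, for $A_1,A_2\in\mathbb C$, we can choose sinusoidal $\theta_i$ with $\rho_r*\theta_i=\eta\,{\rm Re}(A_ie^{i\omega t})$. As $\eta\to0$, the resulting thresholds are $S_i=\eta\,{\rm Re}(A_ie^{i\omega t})+O(\eta^2)$. Let $u_i=Y_i'-E[b_i(X_i)\mid\DC]$ be the aggregate rate of control. By \eqref{exactmean},
\begin{align*}
Y_i-d_i&=\eta\,{\rm Re}\big(\hk_iA_ie^{i\omega t}\big)+O(\eta^2),\\
u_i-\bar\jmath_i&=\eta\,{\rm Re}\big((i\omega\hk_i-\hk_{b_i})A_ie^{i\omega t}\big)+O(\eta^2).
\end{align*}
By Lemma \ref{excess}(i),
\begin{align*}
J-J_0={}&\sum_i\int\Psi_i\,d\varpi_i+E\big[\tilde g(Y)-\tilde g(d)-\nabla\tilde g(d)\cdot(Y-d)\big]\\
&+\sum_iE\big[(h_i(Y)-h_i(d))(u_i-\bar\jmath_i)\big].
\end{align*}
The equality in \eqref{exactloss} gives $\int\Psi_i\,d\varpi_i=k_i\eta^2|A_i|^2/4+O(\eta^3)$. Hence
\begin{equation}\label{second}
J-J_0=\eta^2\mathcal Q_\omega(A_1,A_2)+o(\eta^2)
\end{equation}
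for a Hermitian form $\mathcal Q_\omega$.

Now let $\omega\to\infty$. Then $\hk_i$ and $\hk_{b_i}$ tend to zero, while $\omega\hk_i\overline{\hk_l}\to(\Lambda_i\Lambda_l)^{-1/2}$ by Lemma \ref{kernel}(ii). Therefore
\[
\mathcal Q_\omega(A_1,A_2)\longrightarrow\frac14\big(k_1|A_1|^2+k_2|A_2|^2\big)-\frac{\gamma}{2\sqrt{\Lambda_1\Lambda_2}}\,{\rm Im}(A_1\overline{A_2}).
\]
The limit is indefinite if $|\gamma|>\gamma_c$, and positive definite if $|\gamma|<\gamma_c$.
\fproof

Thus the local noise replaces the deterministic condition $\gamma=0$ by the inequality $|\gamma|\le\gamma_c$. The Hessian of $g$ does not enter $\gamma_c$. Adding a large multiple of $|Y-d|^2$ to $g$ makes $(x_1,x_2)$ a strict local minimum among constant thresholds. If $|\gamma|>\gamma_c$, it is still beaten by thresholds that oscillate a quarter of a period apart.

\end{document}
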